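# A TWO-SIDED THEOREM ON ERROR ESTIMATES WITH APPLICATION TO A QUASILINEAR ELLIPTIC CONTROL PROBLEM WITH CURVED CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general error estimate of Casas and Tröltzsch for smooth nonconvex minimization over a convex set is replaced by a two-sided one. Under their second-order sufficient condition, the error of discrete stationary points near the solution is equivalent, up to the consistency error, to the error of a single projection onto the discrete admissible set. For the class of all conforming approximations, that condition is shown to be necessary for the new estimate, while a strictly weaker condition is necessary and sufficient for the old one. The theory is applied to piecewise linear vector-valued controls of a quasilinear elliptic equation, with a Tikhonov term and one smooth convex pointwise constraint. Under a second-order condition and on quasi-uniform meshes, the $L^2$ error is determined up to constant factors and $O(h^2)$. Its order is at least $3/2$ on uniformly refined triangulations of a convex polygon, including cases where the old theorem cannot give more than $1$. For a disc constraint, every order between $1$ and $3/2$ occurs on suitable meshes.

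**AMS subject classifications.** 35J62, 49K20, 49K40, 49M25, 65N30

**Key words.** Optimal control, quasilinear elliptic equations, second-order conditions, convex control constraints, two-sided error estimates

## 1. Introduction

The purpose of this paper is twofold. We first determine the size of the discretization error in a smooth optimization problem, together with the exact second-order conditions under which it can be estimated. We then use these results to find the order of convergence for an elliptic control problem with a curved control constraint.

The starting point is a theorem of Casas and Tröltzsch [8, Theorem 2.13]. Let $\bar u$ be a local minimizer of $J$ on a closed convex subset $\mathcal K$ of a Hilbert space. Let $\bar u_h\to\bar u$ be local minimizers of approximations $J_h$ on convex sets $\mathcal K_h\subset\mathcal K$, and let $\varepsilon_h$ bound $J_h'-J'$. Under smoothness and Legendre-type hypotheses, positivity of $J''(\bar u)$ on the critical cone implies, for small $h$,

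$$\|\bar u_h-\bar u\|\le C\big[\varepsilon_h^2+\|u_h-\bar u\|^2+J'(\bar u)(u_h-\bar u)\big]^{1/2}\qquad\forall u_h\in\mathcal K_h.\tag{1.1}$$

Is this the true size of the error, and is the second-order condition the right one? Let $P_{\mathcal K_h}$ be the metric projection and put

$$w_h=P_{\mathcal K_h}\big(\bar u-\nabla J(\bar u)\big),\qquad r_h=\|w_h-\bar u\|.$$

Under the hypotheses used in [8], we prove

$$\|\bar u_h-\bar u\|+\varepsilon_h\ \asymp\ r_h+\varepsilon_h ,\tag{1.2}$$

where $\asymp$ means that each side is bounded by a constant multiple of the other. Since

$$\min_{u_h\in\mathcal K_h}\big[\|u_h-\bar u\|^2+2J'(\bar u)(u_h-\bar u)\big]=r_h^2+2J'(\bar u)(w_h-\bar u),\tag{1.3}$$

this removes the nonnegative first-order term from the best case of (1.1), and shows that what remains is also a lower bound. The result covers discrete stationary points and sets $\mathcal K_h\not\subset\mathcal K$, and the upper constant is explicit (Theorem 2.4).

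We also prove converses (Theorem 2.7). Under our standing smoothness and Legendre-type assumptions, (1.2) holds for all conforming approximations if and only if $J''(\bar u)$ is positive on the critical cone. Likewise, (1.1) holds for all of them if and only if $J'(u)(u-\bar u)\ge\delta\|u-\bar u\|^2$ in $\mathcal K$ near $\bar u$, for some $\delta>0$. The latter condition lies strictly between the former and quadratic growth. A particular discretization may need less, because it can inherit the curvature of $\mathcal K$ (Theorem 2.5).

Error analysis under control constraints goes back to Falk [13]; see [1] for semilinear equations. For piecewise linear scalar controls with constant bounds, the error is $o(h)$ by [5], and $O(h^{3/2})$ under structural assumptions by [21]. Both results are extended to quasilinear equations in [8]. Later work treats nonsmooth quasilinear equations [11], problems without a Tikhonov term [15], quasi-best approximation for variationally discretized linear-quadratic problems [14], and upper bounds for criticality measures [17].

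Several of our tools have earlier sources. For strongly monotone variational inequalities, the projection residual is a classical error bound and sensitivity tool, see Pang [20] and Dafermos [12]. Here $J'$ need not be monotone near $\bar u$. Condition (S) below is of Maurer–Zowe type [18]. Conditions like (W) have been used as sufficient conditions by Osmolovskii and Veliov [19] and Jork [15]. To our knowledge, (1.2) under a critical-cone condition, the two converses, and the mesh effect described next are new.

Our application is the problem

$$\text{(P)}\qquad \min J(u):=\int_\Omega\Big\{L(x,y_u)+\tfrac12|u-u_d|^2\Big\}dx,\qquad g(x,u(x))\le0\ \text{ a.e. in }\Omega,$$

where $u:\Omega\to\mathbb R^N$, $g$ is smooth and convex in $u$, and $y_u$ solves

$$-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=b\cdot u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.4}$$

The Tikhonov parameter has been scaled to one. Examples of constraints are $|u(x)|\le1$ and, for $N=1$, smooth bounds $\alpha(x)\le u(x)\le\beta(x)$ with $\alpha<\beta$.

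We use piecewise linear controls on quasi-uniform meshes and assume the second-order condition for the Lagrangian. Up to $O(h^2)$, the error is then equivalent to the best approximation error plus one explicit term (Theorem 4.1). That term couples the turning of the constraint normal along $\bar u$ with the offset of each node from the centroid of its patch. For a constraint independent of $x$ whose normal turns, (1.1) never gives more than order $1$. The true order is at least $3/2$ on uniformly refined meshes, but it can be exactly $1$ on others.

## 2. A two-sided theory of error estimates

### 2.1. The abstract problem and its second-order conditions

Let $U_2$ be a Hilbert space with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $U_\infty$ be a Banach space that is continuously and densely embedded in $U_2$. Let $\mathcal K\subset U_\infty$ be convex and closed in $U_2$, and let $J$ be of class $C^1$ on an open subset of $U_\infty$ containing $\mathcal K$. We consider

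$$(\mathcal P)\qquad\min_{u\in\mathcal K}J(u)$$

and fix a stationary point $\bar u\in\mathcal K$, that is,

$$\ell(u):=J'(\bar u)(u-\bar u)\ge0\qquad\forall u\in\mathcal K.\tag{2.1}$$

Locality refers to a norm $\|\cdot\|_*$, which is fixed as either the norm of $U_\infty$ or that of $U_2$. We write $\mathcal K^\rho=\{u\in\mathcal K:\|u-\bar u\|_*\le\rho\}$.

**(A1)** *There are $\rho,M>0$ such that $J'(u)=(\nabla J(u),\cdot)$ with $\nabla J(u)\in U_2$ for $u\in\mathcal K^\rho$, and $\|\nabla J(u_1)-\nabla J(u_2)\|\le M\|u_1-u_2\|$ on $\mathcal K^\rho$.*

Put
$$\bar d=\nabla J(\bar u),\qquad q(u)=[J'(u)-J'(\bar u)](u-\bar u).$$
Then $|q(u)|\le M\|u-\bar u\|^2$ on $\mathcal K^\rho$. Each of the following conditions is understood to hold for some $\delta\in(0,\rho]$:

- **(S)** $q(u)\ge\delta\|u-\bar u\|^2$ for all $u\in\mathcal K^\delta$ with $\ell(u)\le\delta\|u-\bar u\|$.
- **(W)** $\ell(u)+q(u)=J'(u)(u-\bar u)\ge\delta\|u-\bar u\|^2$ for all $u\in\mathcal K^\delta$.
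- **(G)** $J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|^2$ for all $u\in\mathcal K^\delta$.

Let $S_{\bar u}=\{t(u-\bar u):t>0,\ u\in\mathcal K\}$. The critical cone $C_{\bar u}$ consists of the elements $v$ of the $U_2$-closure of $S_{\bar u}$ with $(\bar d,v)=0$.

**(A2)** *There is a bounded self-adjoint operator $H$ on $U_2$, with $J''(\bar u)v^2:=(Hv,v)$, such that:*

*(i) $t^{-1}[\nabla J(\bar u+tv)-\bar d]\to Hv$ in $U_2$ as $t\searrow0$, for every $v\in S_{\bar u}$.*

*(ii) If $u_k\in\mathcal K$, $\|u_k-\bar u\|_*\to0$, $t_k:=\|u_k-\bar u\|>0$ and $(u_k-\bar u)/t_k\rightharpoonup v$, then $\liminf q(u_k)/t_k^2\ge J''(\bar u)v^2$. If $v=0$, this lower limit is positive.*

**Remark 2.1.** The hypotheses of [8, Theorem 2.13] imply (A1) and (A2). The two alternatives in [8, (2.18)] correspond to the two choices of $\|\cdot\|_*$. In the second alternative we read the bound [8, (2.4)] as valid on a $U_2$-neighborhood of $\bar u$ in $\mathcal K$, which is how the proof there uses it.

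Indeed, (A1) and (A2)(i) follow from [8, (2.4), (2.5)]. Moreover, $q(u_k)=J''(\hat u_k)(u_k-\bar u)^2$ for some $\hat u_k\in[\bar u,u_k]$. Thus (A2)(ii) is immediate in the second alternative. In the first, it follows from [8, (2.5)] and the Legendre property of $J''(\bar u)$.

**Lemma 2.2.** *Under (A1), (S) implies (W), and (W) implies (G). Under (A1) and (A2), (S) is equivalent to the condition of [8],*
$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{2.2}$$

*Proof.* Assume (S), let $u\in\mathcal K^\delta$ and put $t=\|u-\bar u\|$. If $\ell(u)\le\delta t$, then $\ell(u)+q(u)\ge\delta t^2$. Otherwise $\ell(u)+q(u)\ge\delta t-Mt^2$, which is at least $\delta t^2$ for small $t$. This proves (W). Integrating (W) along $[\bar u,u]$ gives (G).

If (S) fails, there are $u_k\in\mathcal K^{1/k}$ with $t_k=\|u_k-\bar u\|>0$ and
$$\ell(u_k)\le t_k/k,\qquad q(u_k)<t_k^2/k.\tag{2.3}$$
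Along a subsequence, $(u_k-\bar u)/t_k\rightharpoonup v\in C_{\bar u}$. By (A2)(ii), $v\ne0$ and $J''(\bar u)v^2\le0$. Hence (2.2) fails.

Conversely, assume (S). Let $0\ne v\in C_{\bar u}$ and $S_{\bar u}\ni v_k\to v$. For large $k$ we have $(\bar d,v_k)\le\delta\|v_k\|$. Applying (S) to $\bar u+tv_k$ and letting $t\searrow0$ gives $(Hv_k,v_k)\ge\delta\|v_k\|^2$. Now let $k\to\infty$. □

### 2.2. Approximation of $(\mathcal P)$

Let $\mathcal K_h\subset U_\infty$ be nonempty, convex and closed in $U_2$. Let $\bar u_h\in\mathcal K_h$ be a stationary point of a differentiable functional $J_h$:
$$J_h'(\bar u_h)(u_h-\bar u_h)\ge0\qquad\forall u_h\in\mathcal K_h.\tag{2.4}$$

**(A3)** *There are $\varepsilon_h\ge0$ and $\tilde u_h\in\mathcal K^\rho$ such that $\|\tilde u_h-\bar u_h\|\le\varepsilon_h$ and*
$$|[J_h'(\bar u_h)-J'(\tilde u_h)](u_h-\bar u)|\le\varepsilon_h\|u_h-\bar u\|\qquad\forall u_h\in\mathcal K_h.$$

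If $\mathcal K_h\subset\mathcal K$ and $\bar u_h\in\mathcal K^\rho$, the consistency assumption [8, (2.17)] gives (A3) with $\tilde u_h=\bar u_h$.

Recall that $w_h=P_{\mathcal K_h}(\bar u-\bar d)$ and $r_h=\|w_h-\bar u\|$. Put $t_h=\|\tilde u_h-\bar u\|$, $\tau_h=r_h+\varepsilon_h$ and
$$\gamma_h=J_h'(\bar u_h)(w_h-\bar u_h)+(w_h-\bar u+\bar d,\ \bar u_h-w_h).\tag{2.5}$$
Both summands are nonnegative, by (2.4) and by the characterization of the projection.

**Lemma 2.3.** *Under (A1) and (A3),*
$$q(\tilde u_h)+\gamma_h+\tfrac12r_h^2\le(M+1)t_h\tau_h+3\varepsilon_h^2,\tag{2.6}$$
$$\ell(\tilde u_h)\le Mt_h^2+\big[\|\bar d\|+(M+1)t_h+\tau_h\big]\tau_h.\tag{2.7}$$

*Proof.* We drop the index $h$ on scalars. Write $w_h-\bar u_h=z-(\tilde u_h-\bar u)$, so that $\|z\|\le\tau$. Using (A3) for $u_h=w_h$ and $u_h=\bar u_h$, we get
$$0\le J_h'(\bar u_h)(w_h-\bar u_h)\le\varepsilon(t+\tau)+(\nabla J(\tilde u_h),w_h-\bar u_h).\tag{2.8}$$
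The last term is at most $(\|\bar d\|+Mt)\tau-\ell(\tilde u_h)-q(\tilde u_h)$. This yields (2.7). Inserting (2.8) in (2.5) gives

$$\begin{aligned}\gamma&\le\varepsilon(t+\tau)+(\nabla J(\tilde u_h)-\bar d,\ w_h-\bar u_h)+(w_h-\bar u,\ \bar u_h-\bar u)-r^2\\&\le\varepsilon(t+\tau)+Mt\tau-q(\tilde u_h)+r(t+\varepsilon)-r^2 .\end{aligned}$$

Now (2.6) follows from $2r\varepsilon\le\frac12r^2+2\varepsilon^2$. □

**Theorem 2.4 (Two-sided estimate).** *Assume (A1) and (A3). Then*
$$r_h\le C_1\big(\|\bar u_h-\bar u\|+\varepsilon_h\big),\tag{2.9}$$
*where $C_1$ depends only on $M$. Suppose in addition that (S) holds, that $\tilde u_h\in\mathcal K^\delta$, and that $\|\tilde u_h-\bar u\|\le\min\{1,\delta/(2M)\}$. Then*
$$\|\bar u_h-\bar u\|\le\Big(2+\frac{2(\|\bar d\|+M+2)}{\delta}\Big)(r_h+\varepsilon_h).\tag{2.10}$$

*Proof.* By (2.6),
$$\tfrac12r_h^2\le Mt_h^2+(M+1)t_h(r_h+\varepsilon_h)+3\varepsilon_h^2.$$
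Young's inequality and $t_h\le\|\bar u_h-\bar u\|+\varepsilon_h$ give (2.9).

Since $\|\bar u_h-\bar u\|\le t_h+\tau_h$, estimate (2.10) is clear if $t_h\le\tau_h$. So let $\tau_h<t_h\le1$. If $\ell(\tilde u_h)>\delta t_h$, then (2.7) and $Mt_h\le\delta/2$ give
$$\tfrac\delta2t_h\le(\|\bar d\|+M+2)\tau_h.$$
If $\ell(\tilde u_h)\le\delta t_h$, then (S) and (2.6) give $\delta t_h^2\le(M+4)t_h\tau_h$. In both cases (2.10) follows. □

By Remark 2.1, Lemma 2.2 and (1.3), this theorem contains (1.1). Its proof discards $\gamma_h$. Keeping that term lets us exploit the curvature of the discrete sets, by a compactness argument of the kind used in [8].

**Theorem 2.5 (Inherited curvature).** *Assume (A1)–(A3) and $\|\tilde u_h-\bar u\|_*\to0$. Let $\kappa:U_2\to[0,\infty)$ be such that, along any sequence $h\to0$ with $t_h>0$,*
$$(\bar u_h-w_h)/t_h\rightharpoonup v\quad\Longrightarrow\quad\liminf\gamma_h/t_h^2\ge\kappa(v).\tag{2.11}$$
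*If $J''(\bar u)v^2+\kappa(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then (1.2) holds for all small $h$.*

*Proof.* In view of (2.9), only the upper bound has to be shown. If it fails, then $t_h>0$ and $\tau_h=o(t_h)$ along a sequence $h\to0$. We may assume $(\tilde u_h-\bar u)/t_h\rightharpoonup v$. Then also $(\bar u_h-w_h)/t_h\rightharpoonup v$.

By (2.7), $\ell(\tilde u_h)=o(t_h)$, so $v\in C_{\bar u}$. By (2.6),
$$\limsup\,[q(\tilde u_h)+\gamma_h]/t_h^2\le0.$$
Hence $J''(\bar u)v^2+\kappa(v)\le0$, and so $v=0$. Since $\gamma_h\ge0$, this contradicts the last assertion of (A2)(ii). □

The classical estimate requires only (W).

**Theorem 2.6.** *Assume (A1), (W), $\mathcal K_h\subset\mathcal K$, and (A3) with $\tilde u_h=\bar u_h\in\mathcal K^\delta$. Then (1.1) holds with $C$ depending only on $M$ and $\delta$.*

*Proof.* Let $u_h\in\mathcal K_h$ and $e=\|u_h-\bar u\|$. By (W), (2.4) and (A3),
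$$\delta t_h^2\le J'(\bar u_h)(\bar u_h-u_h)+J'(\bar u_h)(u_h-\bar u)\le\varepsilon_h(t_h+e)+\ell(u_h)+Mt_he.$$
Apply Young's inequality. □

### 2.3. Necessity of the second-order conditions

A sequence $(\mathcal K_h,J_h,\bar u_h)$, $h\to0$, is called a *conforming approximation* if it has the following properties.

- The sets $\mathcal K_h\subset\mathcal K$ are closed and convex, and $\operatorname{dist}(u,\mathcal K_h)\to0$ in $U_2$ for every $u\in\mathcal K$.
- $J_h-J$ is the restriction of a $C^\infty$ function on $U_2$, and $\varepsilon_h:=\sup_{U_2}\|\nabla(J_h-J)\|\to0$.
- $\bar u_h$ is a strict local minimizer of $J_h$ on $\mathcal K_h$, and $\|\bar u_h-\bar u\|_*\to0$.

Such sequences meet the requirements that [8, Theorem 2.13] places on the discretization.

**Theorem 2.7.** *Let $\bar u$ be a local solution of $(\mathcal P)$, and assume (A1) and (A2).*

*(a) The estimate $\|\bar u_h-\bar u\|=O(r_h+\varepsilon_h)$ holds for every conforming approximation if and only if (2.2) holds.*

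*(b) Every conforming approximation satisfies (1.1), with some $C$ and for small $h$, if and only if (W) holds.*

*Proof.* Sufficiency follows from Lemma 2.2 and Theorems 2.4 and 2.6. For necessity we construct counterexamples, indexed by large $k=1/h$.

*Step 1: reduction.* Suppose we have closed convex sets $\mathcal K_k\subset\mathcal K$ with $\operatorname{dist}(u,\mathcal K_k)\to0$ for all $u\in\mathcal K$. Suppose also that we have points $u_k\in\mathcal K_k$ with $\|u_k-\bar u\|_*\to0$ and $t_k=\|u_k-\bar u\|>0$, and vectors $d_k$ with
$$\|d_k-\nabla J(u_k)\|=o(t_k),\qquad(d_k,u-u_k)\ge0\quad\forall u\in\mathcal K_k.\tag{2.12}$$
Define
$$J_k(u)=J(u)+(d_k-\nabla J(u_k),u-\bar u)+t_k^2\sqrt{\|u-u_k\|^2+t_k^6}.$$
Then $\varepsilon_k=o(t_k)$. For $u\in\mathcal K_k\cap\mathcal K^\rho$ with $\|u-u_k\|\le t_k^3$, (A1) and (2.12) give
$$J_k(u)-J_k(u_k)\ge\Big(\frac1{3t_k}-\frac M2\Big)\|u-u_k\|^2.$$
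So $(\mathcal K_k,J_k,u_k)$ is a conforming approximation. It violates the estimate in (a) if $r_k=o(t_k)$. If $\bar u\in\mathcal K_k$, then $r_k=0$ by (2.1), and (1.1) with $u_h=\bar u$ is violated as well.

*Step 2: $\ell(u^0)>0$ for some $u^0\in\mathcal K$.* In this case the points with $\ell(u)>0$ are dense in $\mathcal K$.

If (W) fails, choose $u_k\in\mathcal K^{1/k}$ with $J'(u_k)(u_k-\bar u)<t_k^2/k$. Put
$$d_k=\nabla J(u_k)-\tfrac1k(u_k-\bar u),\qquad\mathcal K_k=\{u\in\mathcal K:(d_k,u-u_k)\ge0\}.$$
Then $u_k,\bar u\in\mathcal K_k$, and (2.12) holds. Since $(d_k,u-u_k)\to\ell(u)$, every $u\in\mathcal K$ with $\ell(u)>0$ eventually belongs to $\mathcal K_k$. Step 1 applies.

If (2.2) fails, choose $u_k$ as in (2.3) and put
$$z_k=\bar u+\frac{\ell(u_k)}{\ell(u^0)}(u^0-\bar u)\in\mathcal K,\qquad d_k=\nabla J(u_k)-k^{-1/2}(u_k-z_k),$$
$$\mathcal K_k=\{u\in\mathcal K:\ \ell(u)\ge\ell(u_k),\ (d_k,u-u_k)\ge0\}.$$
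As before, (2.12) holds and the sets approximate $\mathcal K$. We have $\ell(z_k)=\ell(u_k)$ and $\|z_k-\bar u\|\le Ct_k/k$. Therefore
$$J'(u_k)(u_k-z_k)=(\nabla J(u_k)-\bar d,\ u_k-z_k)\le Ct_k^2/k.$$
It follows that $(d_k,z_k-u_k)\ge0$ for large $k$, so $z_k\in\mathcal K_k$. Since $z_k$ minimizes $\ell$ on $\mathcal K_k$, we have $z_k=P_{\mathcal K_k}(z_k-\bar d)$. The projection is nonexpansive, and so $r_k\le2\|z_k-\bar u\|=o(t_k)$.

*Step 3: $\ell\equiv0$ on $\mathcal K$.* Now (W) coincides with (S), hence with (2.2), and $C_{\bar u}$ is the closure of $S_{\bar u}$. Local optimality and (A2)(i) show that $(Hv,v)\ge0$ on this convex cone.

If (2.2) fails, there is a unit vector $v\in C_{\bar u}$ with $(Hv,v)=0$. It minimizes the form on the cone, so $(Hv,u-\bar u)\ge0$ for all $u\in\mathcal K$. Choose unit vectors $S_{\bar u}\ni v_k\to v$. Then choose $t_k>0$ so small that $u_k=\bar u+t_kv_k\in\mathcal K^{1/k}$ and
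$$\|\nabla J(u_k)-\bar d-t_kHv_k\|\le t_k/k.$$
Put
$$\xi_k=Hv-(Hv,v_k)v_k,\qquad d_k=\bar d+t_k\xi_k,\qquad\mathcal K_k=\{u\in\mathcal K:(\xi_k,u-\bar u)\ge0\}.$$
Since $\xi_k\to Hv$ and $(\xi_k,v_k)=0$, we have $u_k,\bar u\in\mathcal K_k$, and (2.12) holds.

If $(Hv,u-\bar u)$ vanishes on $\mathcal K$, then $\xi_k=Hv$ and $\mathcal K_k=\mathcal K$. Otherwise the points where it is positive are dense in $\mathcal K$, and each of them eventually belongs to $\mathcal K_k$. Step 1 again applies. □

**Remark 2.8.** The three conditions are different. Take $\mathcal K=\{u\in\mathbb R^2:u_2\ge u_1^2\}$, $J(u)=u_2-\theta u_1^2$ and $\bar u=0$. Then (S), (W) and (G) hold exactly for $\theta<0$, $\theta<\frac12$ and $\theta<1$, respectively. In particular, quadratic growth does not guarantee (1.1) for discrete local solutions.

## 3. Application to the control problem (P)

### 3.1. Assumptions and known results

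**(H1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open, bounded and convex. Its boundary $\Gamma$ is of class $C^{1,1}$ or, for $n=2$, polygonal.

**(H2)** We have $a\ge a_0>0$, and $a,a_y,a_{yy}$ are Lipschitz on bounded subsets of $\bar\Omega\times\mathbb R$. The functions $f$ and $L$ are measurable in $x$ and $C^2$ in $y$, with second derivatives locally Lipschitz in $y$, uniformly in $x$. Moreover, $f_y\ge0$, $L(\cdot,0)\in L^1(\Omega)$, and $f(\cdot,0),L_y(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p>n$. The functions $f_y(\cdot,0)$, $f_{yy}(\cdot,0)$ and $L_{yy}(\cdot,0)$ are bounded.

**(H3)** $b\in C^{1,1}(\bar\Omega)^N$ and $u_d\in W^{2,\bar p}(\Omega)^N$.

**(H4)** $g\in C^3(\mathbb R^n\times\mathbb R^N)$ is convex in its second variable $z$. The sets $U(x)=\{z:g(x,z)\le0\}$, $x\in\bar\Omega$, lie in a fixed ball, and each contains a point where $g(x,\cdot)<0$.

By compactness, there are $c_0>0$ and points $z^0(x)$ with $g(x,z^0(x))\le-c_0$. Convexity along rays issuing from $z^0(x)$ then gives, uniformly in $x$,
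$$|\nabla_zg(x,z)|\ge c_1>0\ \ \text{on }\partial U(x),\qquad\operatorname{dist}(z,\partial U(x))\le C|g(x,z)|\ \ \text{on }\mathbb R^N.\tag{3.1}$$

We take $U_2=L^2(\Omega)^N$, $U_\infty=L^\infty(\Omega)^N$, $\|\cdot\|_*=\|\cdot\|$ and $\mathcal K=\{u:u(x)\in U(x)\text{ a.e.}\}$.

Let $\{\mathcal T_h\}$ be shape-regular, quasi-uniform triangulations with maximal diameter $h$. As in [8], the union $\bar\Omega_h$ of the elements is convex, its boundary vertices lie on $\Gamma$, and $|\Omega\setminus\Omega_h|\le Ch^2$. The state equation is discretized by the Galerkin method with continuous piecewise linear functions that vanish outside $\Omega_h$.

Let $y(v)$ solve (1.4) with a scalar right-hand side $v$, and put $F(v)=\int_\Omega L(x,y(v))\,dx$. The next theorem contains all we need about the equation. It collects results of [6, 7] in the form given in [8, Theorems 3.2, 3.3, 3.6, 3.9, Lemma 3.8 and the discussion of (4.20)].

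**Theorem 3.1 ([6, 7, 8]).** *Assume (H1) and (H2). Let $\bar v\in L^\infty(\Omega)$ and $R>\|\bar v\|_{L^\infty}$.*

*(i) $F$ is of class $C^2$ on $L^2(\Omega)$, and its gradient is the adjoint state $\varphi(v)$. We have $\varphi(\bar v)\in W^{2,p}(\Omega)$ for some finite $p\in(n,\bar p]$. The form $z\mapsto F''(\bar v)z^2$ is weakly sequentially continuous on $L^2(\Omega)$.*

*(ii) Let $\|v\|_{L^\infty}\le R$, and let $h$ and $\|v-\bar v\|_{L^2}$ be small. Then the Galerkin equation has exactly one solution $y_h(v)$ in a fixed $W^{1,p}$-ball around $y(\bar v)$. The functional $F_h(v)=\int_{\Omega_h}L(x,y_h(v))\,dx$ has the derivative $F_h'(v)z=\int_{\Omega_h}\varphi_h(v)z\,dx$, and*
$$\|\varphi_h(v)-\varphi(v)\|_{L^2(\Omega_h)}\le Ch^2\tag{3.2}$$
*with $C$ independent of $v$ and $h$.*

### 3.2. Optimality conditions for (P)

Fix a stationary point $\bar u$ of (P) and put
$$s=u_d-\varphi(b\cdot\bar u)\,b\in W^{2,p}(\Omega)^N\subset C^1(\bar\Omega)^N.$$
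Then $\bar d=\bar u-s$, and (2.1) says that $\bar u(x)=P_{U(x)}s(x)$. Define
$$\mu=s-\bar u,\qquad\sigma(x)=g(x,s(x)),\qquad\nu(x)=\nabla_zg(x,\bar u(x)),\qquad\mathcal A=\{x\in\bar\Omega:\sigma(x)>0\}.$$
By (3.1), there is a multiplier $\lambda\ge0$ with
$$\mu=\lambda\nu,\qquad\lambda+|\mu|\le C\max\{\sigma,0\},\qquad g(\cdot,\bar u)=\min\{\sigma,0\}.\tag{3.3}$$

On $\mathcal A$, the pair $(\bar u,\lambda)$ solves
$$z+\lambda\nabla_zg(x,z)=s,\qquad g(x,z)=0.$$
The Jacobian of this system in $(z,\lambda)$ has a uniformly bounded inverse, because $I+\lambda g_{zz}\ge I$ and $|\nabla_zg|\ge c_1$. By the implicit function theorem, $\bar u,\lambda,\nu,\mu$ are locally $C^2$ functions of $(x,s(x))$ on $\mathcal A$, with uniformly bounded derivatives up to order two. Thus, as functions of $x\in\mathcal A$, they have bounded continuous gradients, and their second derivatives are bounded by $C(1+|D^2s|)$. The same bound holds for $D^2\sigma$ on all of $\Omega$. By (3.3) and the convexity of $\Omega$, the functions $\lambda$ and $\mu$ are Lipschitz on $\bar\Omega$, and hence so are $\bar u$ and $\nu$.

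For $x\in\mathcal A$, let $\Pi(x)$ be the orthogonal projection of $\mathbb R^N$ onto $\nu(x)^\perp$. The turning of the normal is measured by the $N\times n$ matrix field
$$E=\Pi\,D\mu=\lambda\,\Pi\,D\nu\ \text{ on }\mathcal A,\qquad E=0\ \text{ elsewhere}.\tag{3.4}$$
It is continuous and satisfies $|E|\le C\lambda$. It vanishes if $N=1$.

Our second-order condition is
$$J''(\bar u)v^2+\kappa(v)>0\quad\forall v\in C_{\bar u}\setminus\{0\},\qquad\kappa(v):=\int_\Omega\lambda\,v^\top g_{zz}(x,\bar u)\,v\,dx.\tag{3.5}$$
Here $\kappa$ is the usual curvature term, cf. [2, 3, 10]. Since $\kappa\ge0$, (2.2) implies (3.5).

### 3.3. Finite element discretization of (P)

Let $x_i$ be the nodes, including those on the boundary, and let $\phi_i$ be the hat functions. Let $\omega_i=\operatorname{supp}\phi_i$, let $\hat x_i$ be the centroid of $\omega_i$, and put $m_i=\int\phi_i\,dx$. We write $I_h$ for nodal interpolation, $P_i$ for $P_{U(x_i)}$, and $V_h$ for the continuous piecewise linear maps $\bar\Omega_h\to\mathbb R^N$. Set
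$$\mathcal K_h=\{u_h:\ u_h|_{\bar\Omega_h}\in V_h,\ \ u_h(x_i)\in U(x_i)\ \forall i,\ \ u_h=\bar u\text{ on }\Omega\setminus\bar\Omega_h\}.$$
The extension by $\bar u$ follows [8] and does not enter the computation. If $g$ is independent of $x$, then $\mathcal K_h\subset\mathcal K$. In general this inclusion fails. Near $\bar u$, the discrete problem is
$$(\mathrm P_h)\qquad\min_{u_h\in\mathcal K_h}J_h(u_h):=F_h(b\cdot u_h)+\tfrac12\|u_h-u_d\|^2_{L^2(\Omega_h)}.$$

We use the lumped norm $|z|_h^2=\sum_im_i|z(x_i)|^2$ and the averages $Q_iv=m_i^{-1}\int v\phi_i\,dx$ of Carstensen [4]. The element mass matrix has the entries $|T|(1+\delta_{ij})/((n+1)(n+2))$. This gives
$$\|z\|^2_{L^2(\Omega_h)}\le|z|_h^2\le(n+2)\|z\|^2_{L^2(\Omega_h)}\quad\forall z\in V_h,\qquad Q_i(x-x_i)=\tfrac{n+1}{n+2}(\hat x_i-x_i).\tag{3.6}$$
Moreover, $\int_{\Omega_h}d\cdot z\,dx=\sum_im_i\,Q_id\cdot z(x_i)$ for $z\in V_h$. Hence, for $u_h\in\mathcal K_h$ and $d\in U_2$,
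$$(d,z_h-u_h)\ge0\ \ \forall z_h\in\mathcal K_h\iff-Q_id\text{ is normal to }U(x_i)\text{ at }u_h(x_i)\ \ \forall i.\tag{3.7}$$

## 4. Error estimates for (P)

### 4.1. The size of the control error

Define
$$D_h=\min_{u_h\in\mathcal K_h}\|u_h-\bar u\|,\qquad\eta_h=\Big(\sum_im_i\,|E(x_i)(\hat x_i-x_i)|^2\Big)^{1/2}.$$

**Theorem 4.1 (Piecewise linear controls, two-sided $L^2$-estimate).** *Assume (H1)–(H4), and let the meshes be as in Section 3.1. Let $\bar u$ be a stationary point of (P) satisfying (3.5). Let $\bar u_h$ be stationary points of $(\mathrm P_h)$, for instance local solutions, with $\|\bar u_h-\bar u\|\to0$. Then, for all small $h$,*
$$\|\bar u_h-\bar u\|+h^2\ \asymp\ D_h+\eta_h+h^2.\tag{4.1}$$

*Proof.* In Section 4.3 we verify the assumptions of Theorem 2.5 with $\varepsilon_h=C(h^2+h\|\bar u_h-\bar u\|)$. The second part of $\varepsilon_h$ can be absorbed for small $h$. Thus $\|\bar u_h-\bar u\|+h^2\asymp r_h+h^2$, and it remains to compute $r_h=\|P_{\mathcal K_h}s-\bar u\|$.

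*Step 1: reduction to the nodes.* Define $\Phi:V_h\to V_h$ by
$$(\Phi z)(x_i)=P_i\big(z(x_i)+Q_i(s-z)\big).$$
By (3.7), $w_h=P_{\mathcal K_h}s$ is a fixed point of $\Phi$. The map $z\mapsto\sum_i(Q_iz)\phi_i$ is self-adjoint on $V_h$ for the lumped inner product. By (3.6), its spectrum lies in $[\frac1{n+2},1]$. Hence $\Phi$ is a contraction in $|\cdot|_h$ with constant $\frac{n+1}{n+2}$, and
$$\tfrac12|\Phi z-z|_h\le|z-w_h|_h\le(n+2)|\Phi z-z|_h\qquad\forall z\in V_h.$$
Let $z_h\in\mathcal K_h$ attain the minimum $D_h$, and write $z_i=z_h(x_i)$. Since $D_h\le r_h$, the triangle inequality gives
$$r_h\asymp D_h+|\Phi z_h-z_h|_h.\tag{4.2}$$

*Step 2: local quantities.* Put
$$\alpha_T=h^{2-n/p}\big\|1+|D^2s|\big\|_{L^p(T)},\qquad e_T=\alpha_T+|T|^{-1/2}\|z_h-\bar u\|_{L^2(T)},\qquad e_i=\sum_{T\subset\omega_i}e_T.$$
Then $h^2\le C\alpha_T$. Since $p>2$, Hölder's inequality gives
$$\sum_T|T|\alpha_T^2\le Ch^4,\qquad\sum_im_ie_i^2\le C(D_h^2+h^4).\tag{4.3}$$

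Consider a function whose second derivatives on $T$ are bounded by $C(1+|D^2s|)$. By Morrey's inequality, it differs on $T$ by at most $C\alpha_T$ from its linear interpolant and from each of its first-order Taylor polynomials. Furthermore, $\bar u$ is Lipschitz and $z_h$ is uniformly bounded, so an inverse inequality gives
$$\|z_h-\bar u\|_{L^\infty(T)}\le C(h+e_T),\qquad h|Dz_h|\le C\min\{1,h+e_T\}\ \text{ on }T.\tag{4.4}$$

Let $R_i=|P_i(z_i+Q_i\mu)-z_i|$. It differs from $|(\Phi z_h)(x_i)-z_i|$ by at most $|Q_i(\bar u-z_h)|\le Ce_i$. By (4.2) and (4.3), the theorem follows once we show that
$$R_i+e_i\asymp|E(x_i)(\hat x_i-x_i)|+e_i\quad\text{uniformly in }i\text{ and small }h.\tag{4.5}$$
If $\sigma<0$ on $\omega_i$, then $R_i$ and $E(x_i)$ both vanish. Two cases remain.

*Step 3: $\sigma>0$ on $\omega_i$.* Put $z=\bar u(x_i)$, $\xi=Q_i\mu$, $\Pi=\Pi(x_i)$ and $z'=P_i(z+\xi)$. The inverse inequality for $z_h-I_h\bar u$ gives $|z_i-z|\le Ce_i$. Therefore $R_i=|z'-z|+O(e_i)$. Taylor expansion of $\mu$ at $x_i$, together with (3.6) and $\Pi\mu(x_i)=0$, gives
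$$\Pi\xi=\tfrac{n+1}{n+2}E(x_i)(\hat x_i-x_i)+O(e_i).$$
So it suffices to prove $|z'-z|\asymp|\Pi\xi|$.

For small $h$ we have $\nu(x_i)\cdot\nu\ge0$ on $\omega_i$, and hence $\nu(x_i)\cdot\xi\ge0$. Thus $P_i(z+\xi-\Pi\xi)=z$, which implies $|z'-z|\le|\Pi\xi|$.

On the other hand,
$$\xi=z'-z+\lambda'\nabla_zg(x_i,z')$$
with $0\le\lambda'\le C$, by (3.1). Since $\Pi\nabla_zg(x_i,z)=0$, we obtain $|\Pi\xi|\le C|z'-z|$.

*Step 4: $\sigma$ has a zero in $\omega_i$.* By (3.3), $\lambda\le Ch$ on $\omega_i$. Hence $|E(x_i)(\hat x_i-x_i)|\le Ch^2\le Ce_i$, and we have to prove $R_i\le Ce_i$.

Let $\psi_h=I_h[g(\cdot,z_h)]$, which is nonpositive. By (4.4), on $T\subset\omega_i$,
$$|\psi_h-g(\cdot,z_h)|\le Ch^2(1+|Dz_h|^2)\le Ce_T.$$
With the last identity in (3.3), this gives
$$\|\psi_h-\min\{\sigma,0\}\|_{L^2(T)}\le C|T|^{1/2}e_T.\tag{4.6}$$
We also use the following fact. If $l$ is affine and $B\subset T$ is measurable with $|B|\ge|T|/2$, then
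$$\|l\|_{L^\infty(T)}\le C|T|^{-1/2}\|l\|_{L^2(B)}.\tag{4.7}$$
This holds because the part of $T$ where $|l|<\epsilon\|l\|_{L^\infty(T)}$ has measure at most $C\epsilon|T|$.

Suppose first that $\sigma\le0$ on at least half of every $T\subset\omega_i$. Apply (4.6) and (4.7) to $l=\psi_h-I_h\sigma$. We get $\sigma\le\psi_h+Ce_T\le Ce_T$ on each such $T$. By (3.3), $R_i\le|Q_i\mu|\le Ce_i$.

Otherwise, $\sigma>0$ on at least half of some $T\subset\omega_i$. Apply (4.6) and (4.7) to $l=\psi_h$. We get $|g(x_i,z_i)|\le Ce_i$. By (3.1), there is $z'\in\partial U(x_i)$ with $|z'-z_i|\le Ce_i$. Put $\nu'=\nabla_zg(x_i,z')$. By (4.4), $|\nu-\nu'|\le C(h+e_i)$ on $\omega_i$, so
$$|Q_i\mu-(Q_i\lambda)\nu'|\le Ch(h+e_i)\le Ce_i.$$
Since $P_i(z'+(Q_i\lambda)\nu')=z'$ and $P_i$ is nonexpansive, we again have $R_i\le Ce_i$. This proves (4.5). □

### 4.2. Orders of convergence

We first bound $D_h$. The underlying idea, that truncation preserves the boundedness of second derivatives as measures, is known from Savaré [22]. We need only Kato's inequality [16], in the form $\Delta|\sigma|\ge-|\Delta\sigma|$ in the sense of distributions.

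**Lemma 4.2.** *Under (H1)–(H4), $D_h\le Ch^{3/2}$.*

*Proof.* The interpolant $I_h\bar u$, extended by $\bar u$, belongs to $\mathcal K_h$. If $\sigma$ has no zero in $T$, then $|\bar u-I_h\bar u|\le C\alpha_T$ on $T$. Let $\mathcal T_0$ be the set of elements that contain a zero $x_T$ of $\sigma$. On these, $\bar u=s-\mu$ and (3.3) give
$$|\bar u-I_h\bar u|\le C\big(\alpha_T+\max_T|\sigma|\big),\qquad\max_T|\sigma|\le Ch.$$
By (4.3), it suffices to show $\sum_{T\in\mathcal T_0}h^n\max_T|\sigma|\le Ch^2$.

Extend $\sigma$ to a compactly supported function in $W^{2,p}(\mathbb R^n)$. Then $\pi=\Delta|\sigma|+|\Delta\sigma|$ is a nonnegative measure of total mass $\|\Delta\sigma\|_{L^1}$. For $T\in\mathcal T_0$, put $B_T=\bar B(x_T,h)$ and $l_T(x)=\nabla\sigma(x_T)\cdot(x-x_T)$. Then
$$\beta_T:=\max_{B_T}|\sigma-l_T|\le Ch^{2-n/p}\|D^2\sigma\|_{L^p(B_T)}.$$
Let $\chi$ be smooth, radial and supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Put $\chi_T(x)=\chi((x-x_T)/h)$. With a constant $c>0$ depending only on $\chi$,
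$$c\,h^{n-1}|\nabla\sigma(x_T)|=\int|l_T|\,\Delta\chi_T\,dx\le\pi(B_T)+Ch^{n-2}\beta_T.$$
Hence $h^n\max_T|\sigma|\le C(h^2\pi(B_T)+h^n\beta_T)$. The balls $B_T$ have bounded overlap, so summation and Hölder's inequality finish the proof. □

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, $\|\bar u_h-\bar u\|=O(h)$. The error is $O(h^{3/2})$ if and only if $\eta_h=O(h^{3/2})$. This is the case if $E\equiv0$, or if*
$$\sum_im_i|\hat x_i-x_i|^2\le Ch^3.\tag{4.8}$$
*Condition (4.8) holds if $\Omega$ is a polygon and $\mathcal T_h$ arises from a fixed triangulation by repeatedly joining the edge midpoints of all triangles.*

*Proof.* Combine (4.1), Lemma 4.2 and $|\hat x_i-x_i|\le h$. Under uniform refinement, every node off the edges of the initial triangulation has a point-symmetric patch, so $\hat x_i=x_i$. The remaining $O(h^{-1})$ nodes contribute $O(h^4)$ each to (4.8). □

Meshes with $\hat x_i=x_i$ at all interior nodes are known in mesh generation as centroidal patch triangulations [9]. We show next that, when the normal turns, no choice of $u_h$ in (1.1) yields an order above one.

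**Proposition 4.4.** *Assume (H1)–(H4), with $g$ independent of $x$ and $E\not\equiv0$. Then there is $c>0$ such that $J'(\bar u)(u_h-\bar u)\ge ch^2$ for all $u_h\in\mathcal K_h$ and all small $h$.*

*Proof.* Choose a closed ball $B\subset\Omega\cap\mathcal A$ on which $\lambda\ge c$ and $|D\nu|\ge c$. For $x\in B$ and $z\in U$,
$$\nu(x)\cdot(\bar u(x)-z)\ge g(z)-g(\bar u(x))-\nu(x)\cdot(z-\bar u(x))\ge c\,|\nabla g(z)-\nu(x)|^2.$$
The second step is the standard inequality for a convex function with locally Lipschitz gradient, applied on a bounded set.

The integrand of $\ell(u_h)=\int_\Omega\lambda\,\nu\cdot(\bar u-u_h)\,dx$ is nonnegative, and $u_h=\sum_i\phi_i\,u_h(x_i)$ on $\Omega_h$. Therefore
$$\ell(u_h)\ge c\sum_{\omega_i\subset B}\int\phi_i\,|\nu(x)-\nabla g(u_h(x_i))|^2dx.$$
On each of these patches, $\nu$ is uniformly within $o(h)$ of an affine map whose gradient has norm at least $c$. By shape regularity, each integral is at least $c\,m_ih^2$ for small $h$. Summation gives the claim. □

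Finally, the term $\eta_h$ can dominate.

**Example 4.5 (Every order between $1$ and $3/2$).** Let $\Omega=(-2,2)^2$, $N=2$, $g=|z|^2-1$, $u_d(x)=x$, $a=1$, $f=0$ and $b=(1,0)$. Put $\bar u(x)=x/\max\{1,|x|\}$ and $L=\frac12(y-y_{\bar u}(x))^2$.

Both (P) and $(\mathrm P_h)$ have strongly convex quadratic objectives. The solution of (P) is $\bar u$, condition (3.5) holds, and the discrete solutions converge to $\bar u$. The adjoint state vanishes, so $s(x)=x$ and
$$E(x)=\Big(1-\frac1{|x|}\Big)\Big(I-\frac{xx^\top}{|x|^2}\Big)\qquad\text{for }|x|>1.$$

Fix $\theta\in[1,\frac32]$ and divide $\Omega$ into squares of side $h\le1$. In each square, join the four corners to the point obtained by shifting the center by $(h^\theta/4,0)$. These meshes are shape-regular and quasi-uniform. There are three kinds of nodes.

- At a shifted center, the patch is the square. So $m_i=h^2/3$ and $\hat x_i-x_i=-(h^\theta/4,0)$. Since the first column of $E$ is not identically zero, these nodes contribute an amount $\asymp h^{2\theta}$ to $\eta_h^2$.
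- At an interior corner, $|\hat x_i-x_i|\le Ch^\theta$, because the patch is point-symmetric when the shift is zero.
- The boundary nodes contribute $O(h^3)$ to $\eta_h^2$.

Thus $\eta_h\asymp h^\theta$. Theorem 4.1 and Lemma 4.2 give
$$\|\bar u_h-\bar u\|_{L^2(\Omega)}\asymp h^\theta.$$
The case $\theta=1$ shows that the $o(h)$ estimate for box constraints in [5] and [8, Theorem 4.4] does not extend to a disc, although the best approximation error is $O(h^{3/2})$.

### 4.3. Verification of the assumptions of Theorem 2.5

We work under the hypotheses of Theorem 4.1.

**(A1) and (A2).** By Theorem 3.1(i), $J$ is of class $C^2$ on $U_2$. This gives (A1) and (A2)(i). For a sequence as in (A2)(ii),
$$q(u_k)/t_k^2\to1+F''(b\cdot\bar u)(b\cdot v)^2.$$
This limit is at least $J''(\bar u)v^2$, because $\|v\|\le1$. It equals $1$ if $v=0$.

**(A3).** Let $\tilde u_h=P_{\mathcal K}\bar u_h$. Then $\|\tilde u_h-\bar u\|\le\|\bar u_h-\bar u\|\to0$.

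Since $g_{zz}\ge0$, the Hessian of $x\mapsto g(x,\bar u_h(x))$ on an element is bounded below by $-C(1+|D\bar u_h|)$. This function is nonpositive at the vertices. Hence it is at most $Ch^2(1+|D\bar u_h|)$ on the element. The inverse inequality for $\bar u_h-I_h\bar u$ gives $h\|D\bar u_h\|_{L^2(\Omega_h)}\le C(h+\|\bar u_h-\bar u\|)$. With (3.1), we obtain
$$\|\tilde u_h-\bar u_h\|\le C\big(h^2+h\|\bar u_h-\bar u\|\big).$$
Every $v\in\mathcal K_h-\bar u$ vanishes outside $\bar\Omega_h$. By (3.2) and the local Lipschitz continuity of $\nabla J$ on $U_2$,
$$|[J_h'(\bar u_h)-J'(\tilde u_h)]v|\le C\big(h^2+\|\tilde u_h-\bar u_h\|\big)\|v\|.$$
So (A3) holds with $\varepsilon_h=C(h^2+h\|\bar u_h-\bar u\|)$. In particular, $w_h\to\bar u$ by (2.9).

**Condition (2.11).** Each summand of $\gamma_h$ has the form $(d_h,z_h-u_h)$, where
$$(u_h,z_h,d_h)=\big(\bar u_h,\ w_h,\ \bar u_h-u_d+\varphi_h(b\cdot\bar u_h)\,b\big)\quad\text{or}\quad\big(w_h,\ \bar u_h,\ w_h-s\big).$$
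In both cases $u_h,z_h\to\bar u$ and $\|d_h-\bar d\|_{L^2(\Omega_h)}\to0$, and the pair $(u_h,d_h)$ satisfies (3.7). Along the sequence in (2.11), $v_h:=(z_h-u_h)/t_h$ converges weakly to $-v$ or $v$. Since $\kappa$ is even, we may call this limit $v$. It suffices to show
$$\liminf\ 2t_h^{-2}(d_h,z_h-u_h)\ge\kappa(v).\tag{4.9}$$

Denote nodal values by $u_i,z_i,v_i$. By (3.7),
$$Q_id_h=-\lambda_i\nabla_zg(x_i,u_i),\qquad\lambda_i\ge0,\qquad\lambda_i\,g(x_i,u_i)=0.$$
Expanding $g(x_i,z_i)\le0$ about $u_i$ gives
$$2t_h^{-2}(d_h,z_h-u_h)\ge\sum_im_i\,v_i^\top A_iv_i,\qquad A_i=\lambda_i\,g_{zz}(x_i,\zeta_i)\ge0,\quad\zeta_i\in[u_i,z_i].$$

Let $A=\lambda\,g_{zz}(\cdot,\bar u)$, which is continuous on $\bar\Omega$. By (3.1),
$$\lambda_i=\frac{|Q_id_h|}{\max\{|\nabla_zg(x_i,u_i)|,c_1\}},\qquad\lambda=\frac{|\bar d|}{\max\{|\nu|,c_1\}}.$$
Consequently
$$|A_i-A(x_i)|\le C\big(|Q_id_h-\bar d(x_i)|+|u_i-\bar u(x_i)|+|z_i-\bar u(x_i)|\big).$$
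We have $\sum_im_i|Q_id|^2\le\|d\|^2_{L^2(\Omega_h)}$ for every $d$. With (3.6) and the continuity of $\bar d$ and $\bar u$, this shows $\sum_im_i|A_i-A(x_i)|^2\to0$.

For $\psi\in C(\bar\Omega)^N$, positivity of $A_i$ gives
$$v_i^\top A_iv_i\ge2\psi(x_i)^\top A_iv_i-\psi(x_i)^\top A_i\psi(x_i).$$
Since $|v_h|_h$ is bounded,
$$\sum_im_i\,\psi(x_i)^\top A_iv_i=\sum_im_i\,Q_i(A\psi)\cdot v_i+o(1)=(A\psi,v_h)+o(1)\to(A\psi,v).$$
Also $\sum_im_i\,\psi(x_i)^\top A_i\psi(x_i)\to(A\psi,\psi)$. The left-hand side of (4.9) is therefore at least $2(A\psi,v)-(A\psi,\psi)$. Letting $\psi\to v$ in $U_2$ gives $(Av,v)=\kappa(v)$. This proves (2.11) and completes the proof of Theorem 4.1.
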